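# A Minimum-Storage Distributed Parallel Algorithm via Weakly Connected Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel versions of the Alternating Direction Method of Multipliers (ADMM) on a network keep about two vectors per agent between iterations, while sequential methods need only one. This paper determines exactly which agents need the second vector. We consider all linear time-invariant algorithms in which the $n$ agents simultaneously take one proximal step and broadcast the result to their neighbors. For monotone inclusions, the minimum total storage on a connected graph $\mathcal G$ is $n+\gamma_w(\mathcal G)\le 3n/2$ vectors, where $\gamma_w$ is the weakly connected domination number. The lower bound already holds for quadratic saddle-point problems. More generally, when any prescribed set of agents is known to hold convex costs, all feasible allocations of storage are characterized by two connectivity conditions. One explicit algorithm attains every feasible allocation, and it has an $O(1/k)$ ergodic rate on minimization problems.

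## I. Introduction

Many tasks in networked systems reduce to minimizing a sum of private convex costs $f_i$, or to finding a saddle point of a sum of private convex–concave payoffs. Both are instances of the problem

$$\text{find } x\in\mathbb R^d \text{ such that } 0\in\sum_{i=1}^n T_i(x), \tag{1}$$

where the monotone operator $T_i$ is known only to agent $i$.

Distributed proximal algorithms for (1) fall into two classes. In *sequential* algorithms, some agents wait for the results of others within an iteration. The distributed ADMM of Wei and Ozdaglar [1] is an example. Storage is well understood for this class. Ryu [2] and Malitsky and Tam [3] showed that the minimal lifting of a frugal resolvent splitting is $n-1$ vectors; see also [4]. Methods on graphs with at most one vector per agent are given in [5], [6].

In *parallel* algorithms, all proximal steps are taken at once. Decentralized ADMM [7], P-EXTRA [8] and the primal–dual method described in [3], [6] store $2n$ vectors. Sundararajan, Van Scoy and Lessard [9] proved that two vectors per agent are necessary for linear time-invariant gradient methods in which all agents follow the same rule.

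Liu, Guo, Wang and Wu [10] parallelized the method of [1] without duplicating its dual variables. Their agents do not all follow the same rule, because the two ends of each edge retain the roles of predecessor and successor. As shown in Section II, at a boundary value of their parameters this asymmetry makes one stored vector redundant at some agents. This suggests a question: *on a given network, which agents really need a second vector in order to work in parallel?*

To our knowledge, this question has not been studied. The lower bounds in [2]–[4] do not involve the graph, and [9] excludes unequal roles. The results of this paper are as follows.

1) **An exact characterization.** Let $\mathcal C$ be the set of agents known to hold convex costs, and let $D$ be the set of agents that store at least two vectors. An algorithm that solves all instances exists if and only if every agent stores at least one vector and:

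   - **(C1)** the edges with an endpoint in $D\cup\mathcal C$ form a connected spanning subgraph;
   - **(C2)** every component of the subgraph induced by $D\cup\mathcal C$ contains an agent of $D$.

2) **The minimum storage.** For general monotone operators, the minimum is $n+\gamma_w(\mathcal G)$. It never exceeds $3n/2$, and it is NP-hard to compute. At the other extreme, when all agents hold convex costs, the minimum is $n+1$.

3) **An algorithm attaining it.** The algorithm has explicit constant parameters and broadcasts one vector per agent in each iteration. Convergence of its iterates and $O(1/k)$ bounds are proved.

Several ideas in the proofs come from earlier work. Nilsson, Åkerman and Giselsson [11] showed, for two operators, that more splittings converge when one operator is a subdifferential. Like theirs, our Lyapunov function contains Bregman distances, a device related to the multipliers of Popov and of Zames and Falb [12]. Lower bounds from transfer functions appear in [9], and counterexamples built from rotations appear in [2]. Constructing a destabilizing block-diagonal matrix from a single signal is standard in robust control [13].

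Section II defines the class of algorithms and reviews [10]. Section III presents the new algorithm, and Section IV analyzes it. Section V proves the matching lower bound. Examples and conclusions follow in Sections VI and VII.

*Notation:* Real matrices act blockwise on stacked vectors. For positive semidefinite $W$, $\|x\|_W^2=\langle x,Wx\rangle$ and $W^+$ is the pseudoinverse. The all-ones vector is $\mathbf 1$, the indicator vector of a set $X$ is $\mathbf 1_X$, and $\delta_i=\mathbf 1_{\{i\}}$. We write $J=\mathbf 1\mathbf 1^{\rm T}/n$ and $\imath=\sqrt{-1}$. The conjugate transpose is denoted by a superscript ${\rm H}$.

## II. Problem Statement

### A. Parallel Schemes and Their Storage

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. Let $N_i$ be the set of neighbors of $i$. A partition $\mathcal V=\mathcal C\cup\mathcal M$ is given, and either part may be empty. Agents in $\mathcal C$ hold subdifferentials $T_i=\partial f_i$. Agents in $\mathcal M$ may hold any maximally monotone operators.

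In a *parallel scheme*, agent $i$ stores $\xi_i^k\in(\mathbb R^d)^{s_i}$, starts from $\xi_i^0=0$, and performs

$$x_i^{k+1}=(T_i+m_iI)^{-1}\big(c_i^{\rm T}\xi_i^k\big),\qquad 
\xi_i^{k+1}=\Phi_i\xi_i^k+\sum_{j\in N_i\cup\{i\}}b_{ij}\,x_j^{k+1}. \tag{2}$$

The coefficients $m_i>0$, $\Phi_i\in\mathbb R^{s_i\times s_i}$ and $b_{ij},c_i\in\mathbb R^{s_i}$ may depend arbitrarily on the graph and the partition. They do not depend on $d$ or on the operators. For $T_i=\partial f_i$, the first step in (2) minimizes $f_i(x)+\frac{m_i}2\|x\|^2-\langle c_i^{\rm T}\xi_i^k,x\rangle$.

We call $(s_1,\dots,s_n)$ the *allocation* and $\sum_i s_i$ the *storage* of the scheme.

**Remark 1.** As in [2]–[4], storage counts the vectors carried from one iteration to the next. The temporary vector $x_i^{k+1}$ is not counted.

A set $D\subseteq\mathcal V$ is *weakly connected dominating* if the edges with an endpoint in $D$ form a connected spanning subgraph. The least size of such a set is $\gamma_w(\mathcal G)$ [14].

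### B. The Distributed Parallel ADMM of [10]

Let $P_i=\{j\in N_i:j<i\}$ and $S_i=\{j\in N_i:j>i\}$ be the predecessors and successors of $i$. The algorithm of [10] has parameters $\rho,\epsilon_1,\epsilon_2>0$. It stores a primal variable $x_i$ for each agent and a dual variable $\lambda_{ij}$ for each edge with $i<j$.

Put $\mu_{ij}=\lambda_{ij}+\rho x_j$ and $p_i=\sum_{j\in S_i}\mu_{ij}-\sum_{j\in P_i}\mu_{ji}$. The updating rules of [10] then become

$$\begin{aligned}
x_i^{k+1}&=(\partial f_i+m_iI)^{-1}(p_i^k+q_i^k),\\
p_i^{k+1}&=p_i^k-\rho\sum_{j\in N_i}(x_i^{k+1}-x_j^{k+1}),\\
q_i^{k+1}&=2\rho\sum_{j\in P_i}x_j^{k+1}+2\rho\big((1+\epsilon_1)|P_i|+\epsilon_2|S_i|\big)x_i^{k+1},
\end{aligned}\tag{3}$$

with $m_i=\rho(3+2\epsilon_1)|P_i|+\rho(1+2\epsilon_2)|S_i|$. This is a parallel scheme with storage $2n$.

**Remark 2.** The value $\epsilon_2=0$ is used in the simulation of [10], but lies outside the parameter range of its analysis. At this value, $q_i$ vanishes for every agent without predecessors. The storage of (3) then depends on how the agents are numbered.

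## III. A Minimum-Storage Distributed Parallel Algorithm

Fix a set $D$ satisfying (C1) and (C2), and put

$$A=D\cup\mathcal C,\qquad K=\mathcal C\setminus D,\qquad B=\mathcal M\setminus D .$$

For $i\in A$, let $h_i$ be the expected time for the simple random walk on the induced subgraph $\mathcal G[A]$ to reach $D$ from $i$. It is finite by (C2). It vanishes on $D$ and satisfies

$$\sum_{j\in N_i\cap A}(h_i-h_j)=|N_i\cap A|\ge1,\qquad i\in K. \tag{4}$$

Define

$$\theta=4+6\max_{i\in A}h_i,\qquad 
t_i=\begin{cases}\theta-6h_i,&i\in A,\\ 0,&i\in B.\end{cases}$$

Thus $4\le t_i\le\theta$ on $A$, and $t_i=\theta$ on $D$.

Choose any $\rho>0$, and give the edges the weights

$$w_{ij}=w_{ji}=\begin{cases}0,& i,j\in B,\\ \rho/(\theta|N_i|),& i\in K,\ j\in B,\\ \rho,&\text{for all other edges.}\end{cases}$$

Let $w_i=\sum_{j\in N_i} w_{ij}$, and let $W$ be the weighted Laplacian, so that $(Wx)_i=\sum_{j\in N_i}w_{ij}(x_i-x_j)$. By (C1), the kernel of $W$ is spanned by $\mathbf 1$. Finally, set

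$$r_i=\begin{cases}2\theta w_i,&i\in D,\\0,&i\notin D,\end{cases}\qquad m_i=r_i-\tfrac12(Wt)_i. \tag{5}$$

The updating rules are

$$x_i^{k+1}=(T_i+m_iI)^{-1}\big(p_i^k+r_iy_i^k\big), \tag{6}$$

$$p_i^{k+1}=p_i^k-(Wx^{k+1})_i, \tag{7}$$

$$y_i^{k+1}=x_i^{k+1}-\frac{(Wx^{k+1})_i}{2w_i}\qquad(i\in D\text{ only}). \tag{8}$$

The term $r_iy_i^k$ is absent for $i\notin D$. The storage is therefore $n+|D|$.

> **Algorithm 1** (minimum-storage distributed parallel algorithm)
>
> 1. **Input:** $p_i^0=0$ for $i\in\mathcal V$, and $y_i^0=0$ for $i\in D$.
> 2. **for** $k=0,1,\dots$ **do**
> 3. &emsp;All agents compute (6) simultaneously and broadcast $x_i^{k+1}$.
> 4. &emsp;All agents apply (7), and the agents in $D$ also apply (8).
> 5. **end for**
> 6. **Output:** $x_i^k$, $i\in\mathcal V$.

**Remark 3.** If $K=\emptyset$, then $\theta=4$ and no hitting times are needed. Suppose also that $\mathcal G$ is bipartite with sides $B$ and $D$, and that $B$ is numbered first. Replacing $\theta=4$ by $\theta=2$ in the definitions above then gives exactly (3) with $\epsilon_1=\epsilon_2=0$. In this case Algorithm 1 is the method of [10] with penalty $2\rho$ and a halved step in the update of $p$.

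## IV. Convergence Analysis

**Assumption 1.** Every $T_i$ is maximally monotone on $\mathbb R^d$. For $i\in\mathcal C$, $T_i=\partial f_i$ with $f_i$ proper, closed and convex.

**Assumption 2.** Problem (1) has a solution. That is, there is a *solution pair* $(x^*,g^*)$ with $g_i^*\in T_i(x^*)$ and $\sum_ig_i^*=0$.

The first lemma shows in particular that (6) is well defined.

**Lemma 1.** For every agent, $m_i\ge2w_i>0$.

*Proof.* We have $w_i>0$ by (C1). For $i\in D$, $(Wt)_i\le\theta w_i$, so $m_i\ge\frac32\theta w_i$. For $i\in B$, every edge of positive weight at $i$ leads to $A$, so $m_i=\frac12\sum_jw_{ij}t_j\ge2w_i$.

For $i\in K$, let $a=|N_i\cap A|\ge 1$ and $\beta=\sum_{j\in N_i\cap B}w_{ij}\le\rho/\theta\le\rho/4$. By (4), $(Wt)_i=-6\rho a+t_i\beta$. Hence

$$m_i\ge3\rho a-\frac\rho2\ge2\rho a+\frac\rho2\ge2(\rho a+\beta)=2w_i.\qquad\blacksquare$$

Write $g_i^{k+1}=p_i^k+r_iy_i^k-m_ix_i^{k+1}$, so that $g_i^{k+1}\in T_i(x_i^{k+1})$. Given a solution pair, let

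$$p_i^*=g_i^*+(m_i-r_i)x^*.$$

By (5) and (7), $\sum_ip_i^*=\sum_ip_i^k=0$.

For $i\in K$, let $\psi_i$ be the convex conjugate of $f_i+\frac{m_i}2\|\cdot\|^2$. Its gradient $(T_i+m_iI)^{-1}$ is $1/m_i$-Lipschitz. It maps $p_i^k$ to $x_i^{k+1}$ and $p_i^*$ to $x^*$. Therefore

$$\varphi_i(p)=\psi_i(p)-\psi_i(p_i^*)-\langle x^*,p-p_i^*\rangle\ge0 .$$

Define

$$V^k=\frac12\|p^k-p^*\|_{W^+}^2+\sum_{i\in K}t_i\varphi_i(p_i^k)+\theta\sum_{i\in D}w_i\|y_i^k-x^*\|^2 .$$

**Lemma 2.** For every solution pair and every $k\ge0$,

$$V^{k+1}+\langle g^{k+1}-g^*,x^{k+1}-\mathbf 1x^*\rangle+\frac12\|x^{k+1}\|_W^2+\theta\sum_{i\in D}w_i\|x_i^{k+1}-y_i^k\|^2\le V^k. \tag{9}$$

*Proof.* Put $e_i=x_i^{k+1}-x^*$ and

$$\Delta_i=\sum_jw_{ij}\|e_i-e_j\|^2,\qquad E_i=\tfrac14\Delta_i-\langle e_i,(We)_i\rangle .$$

By the Cauchy–Schwarz inequality, $\|(We)_i\|^2\le w_i\Delta_i$. We estimate the changes of the three parts of $V^k$ in turn.

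Since $p^{k+1}=p^k-We$ and $p^k-p^*$ has zero sum, the first part changes by $-\langle p^k-p^*,e\rangle+\frac12\|e\|_W^2$. From (5),

$$p_i^k-p_i^*=g_i^{k+1}-g_i^*-\tfrac12(Wt)_ie_i-r_i(y_i^k-x_i^{k+1}).$$

The change of the first part is thus

$$-\langle g^{k+1}-g^*,e\rangle+\frac12\sum_i(Wt)_i\|e_i\|^2+2\theta\sum_{i\in D}w_i\langle y_i^k-x_i^{k+1},e_i\rangle+\frac12\|e\|_W^2. \tag{10}$$

For $i\in K$, we have $\nabla\varphi_i(p_i^k)=e_i$. The Lipschitz bound on this gradient and Lemma 1 give

$$\varphi_i(p_i^{k+1})-\varphi_i(p_i^k)\le-\langle e_i,(We)_i\rangle+\frac{\|(We)_i\|^2}{2m_i}\le E_i. \tag{11}$$

For $i\in D$, expanding (8) gives $w_i\|y_i^{k+1}-x^*\|^2\le w_i\|e_i\|^2+E_i$. Since $y_i^k-x^*=e_i+(y_i^k-x_i^{k+1})$,

$$w_i\|y_i^{k+1}-x^*\|^2-w_i\|y_i^k-x^*\|^2\le E_i-2w_i\langle y_i^k-x_i^{k+1},e_i\rangle-w_i\|y_i^k-x_i^{k+1}\|^2. \tag{12}$$

Multiply (11) and (12) by $t_i$, sum over $K$ and $D$ respectively, and add (10). The inner products involving $y_i^k$ cancel, because $t_i=\theta$ on $D$. As $t_i=0$ on $B$, the terms $t_iE_i$ may be summed over all agents.

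The identity $2\langle e_i,e_i-e_j\rangle=\|e_i-e_j\|^2+\|e_i\|^2-\|e_j\|^2$ and the symmetry of $W$ yield

$$\sum_it_iE_i+\frac12\sum_i(Wt)_i\|e_i\|^2=-\frac14\sum_it_i\Delta_i=-\frac14\sum_{\{i,j\}\in\mathcal E}w_{ij}(t_i+t_j)\|e_i-e_j\|^2 .$$

Every edge of positive weight has $t_i+t_j\ge4$, so the last expression is at most $-\|e\|_W^2$. Since $\|e\|_W=\|x^{k+1}\|_W$, inequality (9) follows. $\blacksquare$

**Theorem 1.** Let $D$ satisfy (C1) and (C2). Under Assumptions 1 and 2, and for every $\rho>0$, all estimates $x_i^k$ of Algorithm 1 converge to the same solution of (1).

*Proof.* The inner product in (9) is nonnegative by monotonicity. Hence $(p^k,y^k)$ is bounded, $\|x^{k+1}\|_W\to0$, and $x_i^{k+1}-y_i^k\to0$ for $i\in D$.

Take a subsequence along which $(p^k,y^k)\to(\hat p,\hat y)$. By continuity of (6), $x^{k+1}$ converges along this subsequence. Its limit has the form $\mathbf 1\hat x$, and $\hat y_i=\hat x$ for $i\in D$. Passing to the limit in (6) gives

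$$\hat g_i:=\hat p_i+(r_i-m_i)\hat x\in T_i(\hat x),$$

and $\sum_i\hat g_i=0$ by (5). So $(\hat x,\hat g)$ is a solution pair, and its associated $p^*$ is $\hat p$.

The sequence $V^k$ built from this pair is nonincreasing and tends to zero along the subsequence. Thus $V^k\to0$ and $(p^k,y^k)\to(\hat p,\hat y)$. By (6), $x^k\to\mathbf 1\hat x$. $\blacksquare$

The next theorem gives rates. Let $\bar x^k=\frac1k\sum_{l=1}^kx^l$ and $\Gamma=4\theta\sum_{i\in D}w_i+\frac12\|t\|_W^2$.

**Theorem 2.** Under the hypotheses of Theorem 1,

$$\min_{1\le l\le k}\Big(\|x^l\|_W^2+\frac1\Gamma\Big\|\sum_ig_i^l\Big\|^2\Big)\le\frac{3V^0}k,\qquad \|\bar x^k\|_W\le\frac{\sqrt{8V^0}}k .$$

If $T_i=\partial f_i$ for all $i$, and $F(x)=\sum_if_i(x_i)$, then also

$$\big|F(\bar x^k)-F(\mathbf 1x^*)\big|\le\frac{V^0+\|g^*\|_{W^+}\sqrt{8V^0}}k .$$

*Proof.* By (5),

$$\sum_ig_i^{l+1}=2\theta\sum_{i\in D}w_i(y_i^l-x_i^{l+1})+\frac12t^{\rm T}Wx^{l+1}.$$

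By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $\Gamma$ times the sum of the last two terms on the left of (9). Summing (9) proves the first bound.

By (7), $W\bar x^k=-p^k/k$. Since $p^0=0$,

$$k\|\bar x^k\|_W=\|p^k\|_{W^+}\le\|p^k-p^*\|_{W^+}+\|p^0-p^*\|_{W^+}\le\sqrt{8V^0}.$$

For the last claim, the subgradient inequalities give

$$0\le F(x^l)-F(\mathbf 1x^*)-\langle g^*,x^l\rangle\le\langle g^l-g^*,x^l-\mathbf 1x^*\rangle .$$

Summing (9) and using convexity, we get $0\le F(\bar x^k)-F(\mathbf 1x^*)-\langle g^*,\bar x^k\rangle\le V^0/k$. Finally, $|\langle g^*,\bar x^k\rangle|\le\|g^*\|_{W^+}\|\bar x^k\|_W$. $\blacksquare$

**Remark 4.** When $K\neq\emptyset$, the constants depend on the hitting times through $\theta$. They can be large if $D$ is small, and no optimality in speed is claimed. Forming $\bar x_i^k$ would take an additional vector, but by Theorem 1 averaging is not needed for convergence.

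## V. Optimality of the Storage

A parallel scheme is *exact* if, for every $d$ and every instance satisfying Assumptions 1 and 2, all $x_i^k$ converge to the same solution of (1). Throughout Lemmas 3–5, fix an arbitrary exact scheme (2). Set $b_{ij}=0$ for $j\notin N_i\cup\{i\}$, and define the real rational matrix

$$Z(z)=\operatorname{diag}(m_i)-\big[c_i^{\rm T}(zI-\Phi_i)^{-1}b_{ij}\big]_{i,j=1}^n . \tag{13}$$

**Lemma 3.**

(a) Let $H_i\in\mathbb C^{2\times2}$ have positive definite Hermitian parts, and let $H_i$ be Hermitian for $i\in\mathcal C$. Then $Z(z)\otimes I_2+\operatorname{diag}(H_i)$ is invertible whenever $|z|>1$ and $z$ is not a pole of $Z$.

(b) The matrix $R(z)=(Z(z)+I)^{-1}$ is holomorphic at $z=1$, and $R(1)=J$.

(c) Every row of $Z$ has a pole at $z=1$.

*Proof.* (a) Identify $\mathbb C^2$ with $\mathbb R^4$, and let $T_i(x)=H_ix-u_i$ with arbitrary $u_i\in\mathbb C^2$. These operators are strongly monotone, and they are gradients of convex quadratics for $i\in\mathcal C$. Both assumptions hold, so the estimates are bounded. Hence $\tilde x(z)=\sum_{k\ge0}x^{k+1}z^{-k}$ is holomorphic for $|z|>1$. Transforming (2) gives

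$$\big(Z(z)\otimes I_2+\operatorname{diag}(H_i)\big)\tilde x(z)=\frac z{z-1}\,u \tag{14}$$

for large $|z|$. By analytic continuation, (14) holds at every $z$ in the statement. Since $u$ is arbitrary, the matrix is surjective.

(b) Since $Z(\infty)+I$ is invertible, $R$ is a rational matrix. Take $d=1$ and $T_i(x)=x-u_i$, so that $x^k\to Ju$. As in (14), $R(z)u=(1-z^{-1})\tilde x(z)$. By Abel's theorem, this tends to $Ju$ as $z\downarrow1$. A rational function with a finite limit at $1$ has no pole there.

(c) Suppose row $i$ of $Z$ is regular at $1$. Then $(Z+I)R=I$ shows that $\delta_i^{\rm T}$ equals a row vector times $J$. Such a product has equal entries, which is impossible for $n\ge2$. $\blacksquare$

For $v\in\mathbb C^n$, define

$$\pi_i(z,v)=\overline{v_i}\,(Z(z)v)_i .$$

In the language of circuits, this is the complex power entering port $i$. The next lemma rests on the fact that, near $z=1$, power can be moved between the ports almost without loss.

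**Lemma 4.** Let $\mathcal M\ne\emptyset$. Let $z_l\to1$ with $|z_l|>1$, and let $v_l\in\mathbb C^n$. Suppose that the finite limits

$$\alpha_i=\lim_l\operatorname{Re}\pi_i(z_l,v_l)\quad(i\in\mathcal V),\qquad \beta_i=\lim_l\operatorname{Im}\pi_i(z_l,v_l)\quad(i\in\mathcal C)$$

exist. Then $\sum_i\alpha_i\ge0$.

*Proof.* Suppose that $\alpha=\frac1n\sum_i\alpha_i<0$, and fix $o\in\mathcal M$. For $\eta\in[-1,1]^{\mathcal C}$, define $g(\eta)\in\mathbb C^n$ by

$$\operatorname{Re}g_i=\alpha-\alpha_i,\qquad 
\operatorname{Im}g_i=\begin{cases}\eta_i-\beta_i,&i\in\mathcal C,\\ -\sum_{j\in\mathcal C}(\eta_j-\beta_j),&i=o,\\0,&\text{otherwise.}\end{cases}$$

Its entries sum to zero. Put $v_l'(\eta)=R(z_l)(\mathbf 1+g(\eta))$. By Lemma 3(b), uniformly in $\eta$,

$$v_l'(\eta)\to\mathbf 1,\qquad Z(z_l)v_l'(\eta)=\mathbf 1+g(\eta)-v_l'(\eta)\to g(\eta).$$

Let $Q_{l,i}(\eta)=\pi_i(z_l,v_l)+\pi_i(z_l,v_l'(\eta))$. Then, uniformly in $\eta$, $\operatorname{Re}Q_{l,i}\to\alpha$ for all $i$, and $\operatorname{Im}Q_{l,i}\to\eta_i$ for $i\in\mathcal C$.

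Fix $l$ so large that $z_l$ is not a pole, all $\operatorname{Re}Q_{l,i}$ are negative, and the continuous map

$$\eta\mapsto\big(\eta_i-\operatorname{Im}Q_{l,i}(\eta)\big)_{i\in\mathcal C}$$

sends the cube into itself. Brouwer's theorem gives an $\eta$ for which $Q_{l,i}(\eta)$ is real for all $i\in\mathcal C$. This step is vacuous if $\mathcal C=\emptyset$.

Write $v=v_l$, $v'=v_l'(\eta)$ and $Z=Z(z_l)$, and define vectors in $\mathbb C^2$ by

$$X_i=(v_i,v_i')^{\rm T},\qquad G_i=-\big((Zv)_i,(Zv')_i\big)^{\rm T}.$$

The number $X_i^{\rm H}G_i=-Q_{l,i}(\eta)$ has positive real part, so $X_i\neq0$. Choose an orthonormal basis whose first vector is $X_i/\|X_i\|$, and let $(a,b)$ be the coordinates of $G_i/\|X_i\|$. Then $\operatorname{Re}a>0$, and $a$ is real if $i\in\mathcal C$. In this basis, set

$$H_i=\begin{pmatrix}a&\bar b\\ b&1+|b|^2/\operatorname{Re}a\end{pmatrix}.$$

These matrices satisfy the hypotheses of Lemma 3(a), and $H_iX_i=G_i$. Thus $(Z\otimes I_2+\operatorname{diag}(H_i))X=0$ with $X\ne0$, a contradiction. $\blacksquare$

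**Lemma 5.** Let $\mathcal M\ne\emptyset$. Then

$$Z(z)=\frac U{z-1}+\Omega+O(z-1),$$

where $U$ is symmetric positive semidefinite with kernel spanned by $\mathbf 1$, and $\mathbf 1^{\rm T}\Omega\mathbf 1=0$. Moreover, if $v\in\mathbb R^n$ satisfies $v_i(Uv)_i=0$ for all $i\in\mathcal C$, then

$$v^{\rm T}\Omega v\ge\tfrac12v^{\rm T}Uv. \tag{15}$$

*Proof.* By Lemma 3(c), $Z$ has a pole at $1$ of some order $\nu\ge1$, with a real leading coefficient $U\ne0$. Let $v\in\mathbb C^n$, and let $|\sigma|=1$ with $\operatorname{Re}\sigma>0$. Lemma 4, with $z_l=1+\sigma/l$ and $v_l=l^{-\nu/2}v$, gives

$$\operatorname{Re}\big(\sigma^{-\nu}v^{\rm H}Uv\big)\ge0 .$$

Some complex $v$ has $v^{\rm H}Uv\ne0$. If $\nu\ge2$, the values $\sigma^{-\nu}$ are dense in the unit circle, which contradicts this inequality. So $\nu=1$. Varying $\sigma$ now shows that $v^{\rm H}Uv$ is real and nonnegative for every $v$. Hence $U$ is symmetric positive semidefinite.

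Comparing coefficients in $(Z+I)R=I$ gives

$$UJ=0,\qquad UR'(1)+(\Omega+I)J=I .$$

The second identity shows that the range of $U$ contains $\mathbf 1^\perp$, so the kernel of $U$ is spanned by $\mathbf 1$. Multiplying the same identity by $\mathbf 1^{\rm T}$ and $\mathbf 1$ gives $\mathbf 1^{\rm T}\Omega\mathbf 1=0$.

For (15), define $z_l$ by

$$\frac1{z_l-1}=-\frac12+\frac1l+\imath l .$$

Then $z_l\to1$. Also $|z_l|>1$, because the real part on the right exceeds $-\frac12$. For real $v$,

$$\pi_i(z_l,v)=\Big(-\frac12+\frac1l+\imath l\Big)v_i(Uv)_i+v_i(\Omega v)_i+o(1).$$

The real parts converge. For $i\in\mathcal C$, the imaginary parts tend to zero by the hypothesis on $v$. Lemma 4 yields (15). $\blacksquare$

The main result can now be proved.

**Theorem 3.** An exact parallel scheme with allocation $(s_1,\dots,s_n)$ exists if and only if $s_i\ge1$ for all $i$ and the set $D=\{i:s_i\ge2\}$ satisfies (C1) and (C2).

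*Proof.* Sufficiency follows from Theorem 1, with any surplus storage left unused.

For necessity, consider an exact scheme. By Lemma 3(c) and (13), every $s_i$ is at least $1$, and $s_i=1$ forces $\Phi_i=1$. Thus

$$\text{row } i\text{ of } Z(z)\ =\ m_i\delta_i^{\rm T}+\frac{\text{constant row}}{z-1},\qquad i\notin D. \tag{16}$$

*The set $D$ is nonempty.* Otherwise $Z=\operatorname{diag}(m_i)+U/(z-1)$ for some matrix $U$. From $(Z+I)R=I$ we get $UJ=0$, so there is a vector $\zeta\ne0$ with $\zeta^{\rm T}U=0$. The same identity then gives

$$\zeta^{\rm T}(\operatorname{diag}(m_i)+I)J=\zeta^{\rm T}.$$

Hence $\zeta$ is a multiple of $\mathbf 1$, and $\sum_im_i=0$, which is impossible.

If $\mathcal M=\emptyset$, then $D\cup\mathcal C=\mathcal V$, and (C1) and (C2) follow. Assume from now on that $\mathcal M\ne\emptyset$. Put $A=D\cup\mathcal C$ and $B=\mathcal V\setminus A$.

*A cut inequality.* Let $\emptyset\ne X\subsetneq\mathcal V$. Suppose that every edge $\{i,j\}$ with $i\in X$ and $j\notin X$ has $i\in B$ and $j\notin D$. We claim that

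$$\mathbf 1_X^{\rm T}\Omega\mathbf 1_X>0,\qquad \mathbf 1_X^{\rm T}\Omega\mathbf 1_X+\mathbf 1_{\mathcal V\setminus X}^{\rm T}\Omega\mathbf 1_{\mathcal V\setminus X}=0. \tag{17}$$

An agent $i\in\mathcal C\cap X$ has all its neighbors in $X$. Since $U_{ij}=0$ for distinct nonadjacent agents, $(U\mathbf 1_X)_i=(U\mathbf 1)_i=0$. Therefore (15) applies to $v=\mathbf 1_X$. This vector is not constant, so the inequality in (17) follows.

By (13) and (16), an off-diagonal entry $\Omega_{ij}$ can be nonzero only if $i\in D$ and $j\in N_i$. No such pair crosses the cut. The equality in (17) thus follows from $\mathbf 1^{\rm T}\Omega\mathbf 1=0$.

*Condition (C1).* Suppose it fails, and let $X$ be a component of the spanning subgraph formed by the edges meeting $A$. Every edge of $\mathcal G$ leaving $X$ has both ends in $B$. Hence (17) applies both to $X$ and to its complement. Two positive numbers then sum to zero, a contradiction.

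*Condition (C2).* Suppose that a component $Y$ of $\mathcal G[A]$ is disjoint from $D$. The set $X=\mathcal V\setminus Y$ contains $D$, so it is nonempty. Every edge leaving $Y$ ends in $B$. Thus (17) applies to $X$ and gives $\mathbf 1_Y^{\rm T}\Omega\mathbf 1_Y<0$. However, (16) gives $\mathbf 1_Y^{\rm T}\Omega\mathbf 1_Y=\sum_{i\in Y}m_i>0$. $\blacksquare$

**Corollary 1.** The minimum storage of an exact parallel scheme is $n+\gamma_w(\mathcal G)$ if $\mathcal M=\mathcal V$, and $n+1$ if $\mathcal M=\emptyset$. For every partition it is at most $n+\lfloor n/2\rfloor$. Computing it from the graph and the partition is NP-hard.

*Proof.* If $\mathcal M=\mathcal V$, then (C2) is automatic, and (C1) says that $D$ is weakly connected dominating. If $\mathcal M=\emptyset$, the two conditions say that $D\ne\emptyset$.

A scheme that is exact for $\mathcal M=\mathcal V$ is exact for every partition. The smaller color class of a spanning tree is weakly connected dominating, so $\gamma_w(\mathcal G)\le\lfloor n/2\rfloor$. Finally, computing $\gamma_w$ is NP-hard [14]. $\blacksquare$

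**Remark 5.** Quadratic saddle-point problems suffice for the lower bound. The proof uses only affine operators $Hx-u$. Split the real matrix $H$ into its symmetric part $H_s$ and skew part $H_a$, and put

$$\phi(a,b)=\tfrac12a^{\rm T}H_sa+a^{\rm T}H_ab-\tfrac12b^{\rm T}H_sb-u^{\rm T}a+u^{\rm T}b .$$

This payoff is strongly convex–strongly concave. On the diagonal $a=b$, the operator $(\nabla_a\phi,-\nabla_b\phi)$ consists of two copies of $Ha-u$. A scheme started at zero therefore produces two copies of the original trajectory.

**Remark 6.** The need for many second vectors persists with richer messages. Let $\mathcal M=\mathcal V$, and suppose that no agent is adjacent to all others. Allow the update of $\xi_i$ in (2) to depend linearly on $\xi_j^k$ for $j\in N_i$ as well. Lemmas 3–5 hold unchanged for the corresponding transfer matrix $Z$. We claim that every agent is within distance three of $D$.

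Suppose that agent $i$ is not. Normalize $c_j=1$ for $j\notin D$, which Lemma 3(c) permits. On the instances $T_j(x)=x-u_j$ with $\sum_ju_j=0$, each such $\xi_j^k$ tends to $-u_j$. These limits can be prescribed freely on any closed neighborhood. Passing to the limit in the updates shows that each agent within distance two of $i$ has coefficient $1$ on its own stored vector and $0$ on those of its neighbors.

Consequently, row $i$ of $\Omega$ is $m_i\delta_i^{\rm T}$. The estimate $x_i$ enters only stored vectors that accumulate their inputs and are read by no other agent, so column $i$ of $\Omega$ is $m_i\delta_i$. The vector $v=\mathbf 1-\delta_i$ then has $v^{\rm T}\Omega v=-m_i<0$, contrary to (15). On graphs of bounded degree, $|D|$ must therefore still be proportional to $n$.

## VI. Examples

### A. Storage on Specific Networks

The following values are consequences of Theorem 3. The parallel methods of [7], [8] store $2n$ vectors on each of these graphs.

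| Network | Agents in $\mathcal M$ | Minimum storage |
|---|---|---|
| Four-agent network of [10, Fig. 1] | all | $5$ |
| Tree | all | $n$ + vertex cover number |
| Path | all | $n+\lfloor n/2\rfloor$ |
| Path, $n$ odd | even-numbered | $n+\lceil (n+1)/4\rceil$ |
| Any connected graph | at most one | $n+1$ |

In the first row, one agent is adjacent to all others. On a tree, (C1) requires every edge to meet $D\cup\mathcal C$. In the fourth row, (C1) is automatic, and (C2) requires each odd-numbered agent to lie in $D$ or have a neighbor there. In the last row, one takes $D=\mathcal M$, or any single agent if $\mathcal M=\emptyset$.

### B. The Role of Convexity

Consider the path $1$–$2$–$3$ with $\mathcal C=\mathcal V$, $D=\{3\}$ and $\rho=1$. Then

$$h=(4,3,0),\qquad t=(4,10,28),\qquad m=(3,6,47),\qquad r_3=56 .$$

By Theorem 1, Algorithm 1 solves every convex instance satisfying Assumption 2 with four stored vectors. The set $\{3\}$ is not weakly connected dominating, so by Theorem 3 the same iteration must fail on some monotone instance.

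To see such a failure directly, work on $\mathbb C=\mathbb R^2$ with

$$T_1(x)=\imath x-u_1,\qquad T_2(x)=-(1-\eta)\imath x-u_2,\qquad T_3(x)=-u_3 .$$

These are operators of bilinear games, and their sum has a unique zero for $\eta>0$. Put $\sigma=z-1$, $a=3+\imath$ and $b=6-(1-\eta)\imath$. With $H=\operatorname{diag}(\imath,-(1-\eta)\imath,0)$,

$$\begin{aligned}
z\sigma^3\det(Z(z)+H)&=\big(1+(2a+b)\sigma+ab\sigma^2\big)(1+20\sigma+47\sigma^2)-(1+a\sigma)(1+29\sigma)\\
&=\sigma\big(\imath\eta+(219-6\imath+O(\eta))\sigma+O(\sigma^2)\big).
\end{aligned}$$

By the implicit function theorem, there is a root $\sigma=-\imath\eta/(219-6\imath)+O(\eta^2)$. Its real part is $6\eta/47997+O(\eta^2)$, so $|z|>1$ for small $\eta>0$. The argument of Lemma 3(a) then shows that the estimates are unbounded for some $u$.

## VII. Conclusion

The storage needed for parallel distributed proximal computation of the form (2) has been determined on every connected network, for every division of the agents into convex and general monotone ones. For monotone inclusions, the agents with a second vector must form a weakly connected dominating set, and every such set suffices. An agent with a convex cost can take the place of a member of this set precisely when a path of convex agents joins it to an agent with a second vector. The asymmetric edge rule of [10] leads to an algorithm that attains these bounds. Two questions remain open: the best convergence speed for a given storage budget, and the exact minimum when stored vectors may also be transmitted.
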